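# Order-Preserving Randomized Positional Encodings Length-Generalize at Iterated-Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** To help a transformer handle inputs longer than those it was trained on, Ruoss et al. [1] replace the positions $1,\dots,N$ by a random increasing sequence from a larger range $[L]$. We determine how this sequence should be drawn and how large $L$ must be. For models that read $k$ relevant tokens, we study the factor by which the worst-case error at length $N$ can exceed the training error. With uniform sampling and training length $n$, this factor is at least $(N/n)^{k-1}$ for every range. We prove that the optimal factor is $\Theta((\log N)^{k-1})$ for a linear range, $\Theta((\log\log N)^{k-2})$ for a polynomial range, and so on through $k$ levels. It is bounded independently of $N$ exactly when the $(k-1)$-fold logarithms of $L$ and $N$ have a ratio bounded away from one.

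## 1 Introduction

Transformers often fail on inputs longer than their training inputs. One cause is positional: a long input presents positions, and combinations of positions, on which the model was never trained.

A common remedy is to randomize the positions while keeping their order. Ruoss et al. [1] give a sequence a sorted, uniformly random subset of $[L]$. Related methods shift the positions [2], shift and rescale them [3], or insert random skips [4]. Such methods can improve length generalization substantially, although the gains can be fragile [5].

A random shift is enough to train every single position. But a model that compares $k$ tokens sees a $k$-tuple of positions, and the shape of this tuple reveals how far apart the tokens are. Three neighboring tokens look different from two neighbors and a distant token, even after shifting and rescaling. A model can therefore be accurate on the shapes that are common in training and wrong on those that occur in long inputs. This leads to the question we study:

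> *Q: How should order-preserving positions be sampled, and from how large a range, so that small error on short inputs guarantees small error on long ones?*

We formalize the question through the *transfer coefficient*, the worst-case ratio of test error to training error, and answer it with matching upper and lower bounds.

### 1.1 Our contributions

**Uniform sampling loses a polynomial factor.** Its transfer coefficient is at least $(N/n)^{k-1}$, and enlarging the range does not help (Proposition 1).

**Multiscale sampling loses only iterated logarithms.** We give explicit sampling schemes with the following coefficients (Theorem 1). Here $k$ and $A>1$ are fixed, and a row applies when its exponent is nonnegative.

| Range $L$ | Optimal transfer coefficient |
|---|---|
| $AN$ | $\Theta((\log N)^{k-1})$ |
| $N^A$ | $\Theta((\log\log N)^{k-2})$ |
| $2^{(\log N)^A}$ | $\Theta((\log\log\log N)^{k-3})$ |
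| $\log^{(k-1)}L=A\log^{(k-1)}N$ | $\Theta(1)$ |

**No scheme does better.** Every row is optimal over all order-preserving schemes and all training distributions, and the last row is the threshold for a bounded coefficient (Theorem 2 and Corollary 1). The lower bound holds even for models that use only relative positions.

**Extension to distractors.** When $r$ further attention heads may select irrelevant tokens by position, the optimal exponent of $N$ is $r$. Uniform sampling has exponent at least $r+k-1$ (Theorem 3).

### 1.2 Related works

**Theory of length generalization.** The closest work is Golowich et al. [6], from whom we take the model of a few relevant tokens planted among irrelevant ones. Their main guarantee assumes that the relevant tokens are close together, or are brought together by task-specific position coupling, and it loses factors polynomial in the length. Our schemes need no locality assumption and no knowledge of the task beyond $k$. Their attention class also has to reject distractors, which we treat in Section 3.4.

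Other analyses rest on identifiability, on simulating long inputs by short ones, or on realizability under a given encoding [7, 8, 9, 10]. To our knowledge, no earlier work determines the optimal distribution or range of order-preserving random positions.

**Sequences that reveal only their order.** Gravin, Sun and Tang [11] construct random increasing sequences whose equally long subsequences are close in total variation. The range this requires is a tower of exponentials. Related phenomena appear in order-preserving encryption [12] and private learning [13]. We need only bounded likelihood ratios against one reference distribution, and we show that a range of $2^{N^{o(1)}}$ then suffices for every fixed $k$.

**Techniques.** Our recursion adapts the Erdős–Hajnal stepping-up construction from Ramsey theory [14]. The quantity in Lemma 1 is Shtarkov's sum [15], known in reinforcement learning as coverability [16]. We also use a discrete Kac–Rice argument and Riesz's rising-sun covering. Everything we need is proved below.

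### 1.3 Outline of this paper

Section 2 defines the tasks, the encodings and the transfer coefficient. Section 3 states the results and explains the proofs. The appendices contain the full proofs and discuss limitations.

## 2 Settings

**Notations:** Let $[N]=\{1,\dots,N\}$. We identify a $k$-subset $I$ with its increasing enumeration $(i_1,\dots,i_k)$ and write $X_I=(X_{i_1},\dots,X_{i_k})$. Logarithms have base 2, and $\log^{(j)}$ is the $j$-fold logarithm. We measure the size of the range by
$$\Delta_j(N,L)=\log^{(j)}L-\log^{(j)}N .$$
The rows of the table correspond to $\Delta_j=\log A$ for $j=1,2,3$ and $k$. Constants $c,C>0$ may change from line to line. They depend only on the parameters declared fixed, and so does the meaning of "large $N$".

### 2.1 Sparse order tasks

An input contains $k$ *relevant tokens* $\omega=(\omega_1,\dots,\omega_k)$, drawn from a fixed distribution. They appear in this order at a set of indices $I$, and all other tokens are *fillers*. The label is a function of $\omega$, so it may depend on the order of the relevant tokens. Deciding which of several marked updates came last is an example.

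### 2.2 Order-preserving positional encodings

**Definition 1 (Scheme).** A *scheme* of length $N$ and range $L$ is a random strictly increasing map $X:[N]\to[L]$, independent of the input. The model receives token $i$ together with an injective encoding of $X_i$.

**Definition 2 (Sparse model).** A model is *$k$-sparse* if its output is a function of $(\omega,X_I)$, the same function at every length. For a loss in $[0,1]$, its *error profile* $f(x)$ is its expected loss over $\omega$ when $X_I=x$.

**Example.** Suppose that the relevant tokens carry distinct tags $1,\dots,k$ in some order. Take one layer of $k$ hard-attention heads, where head $t$ retrieves the token with tag $t$ and its positional encoding. Follow it by a feed-forward network. This transformer is $k$-sparse.

With a finite vocabulary, the feed-forward network can compute any function of what the heads retrieve. Hence, under the 0–1 loss with at least two labels, every indicator $f=\mathbf 1_B$ is the profile of such a transformer.

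### 2.3 The transfer coefficient

Training may use any distribution of lengths, indices and positions that is independent of $\omega$. Let $Q$ be the resulting law of the positions of the relevant tokens. At test time the relevant tokens may be anywhere, so we set
$$\mathrm{err}_{\rm train}=\mathbb E_{x\sim Q}f(x),\qquad \mathrm{err}_N=\max_{I\subseteq[N],\,|I|=k}\mathbb E f(X_I).$$
Shorter test inputs use a prefix of $X$ and have error at most $\mathrm{err}_N$.

**Definition 3.** The *transfer coefficient* of $(Q,X)$ is the least $\kappa$ such that $\mathrm{err}_N\le\kappa\cdot\mathrm{err}_{\rm train}$ for every profile $f$. Its minimum over all $Q$, and all schemes of length $N$ and range $L$, is $\kappa_k(N,L)$.

**Lemma 1.** For a given scheme $X$, the smallest transfer coefficient over all $Q$ is
$$K_k(X)=\sum_x\max_I\Pr(X_I=x).$$

Thus $\kappa_k(N,L)=\min_XK_k(X)\ge1$. Any $Q$ can be realized by training at length $k$. Section 3.4 treats other training lengths.

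## 3 Main results

We first examine the existing schemes. We then give the optimal schemes, the matching lower bound, and two extensions.

### 3.1 Warm-up: uniform positions

**Proposition 1.** Suppose that every input of length $m$ receives a sorted uniform $m$-subset of $[L]$, and that all training lengths are at most $n\le N$. Then, for every $L\ge N$ and every distribution of training indices, the transfer coefficient is at least $(N/n)^{k-1}$.

*Proof.* Let $B_0$ be the set of $k$-tuples of consecutive integers. At length $m$, the event $X_I\in B_0$ requires $I$ to be consecutive. In that case its probability is
$$\binom{L-k+1}{m-k+1}\Big/\binom Lm=\prod_{t=0}^{k-2}\frac{m-t}{L-t}.$$
For $f=\mathbf 1_{B_0}$, the ratio of the two errors is therefore at least $\prod_{t=0}^{k-2}\frac{N-t}{n-t}\ge(N/n)^{k-1}$. ∎

Randomizing only during training does not solve the problem either, since a deterministic test scheme has $K_k(X)=\binom Nk$.

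### 3.2 Multiscale positions

**Theorem 1 (Upper bound).** Fix $1\le j\le k$ and $a>0$. For large $N$ and every $L$ with $\Delta_j(N,L)\ge a$,
$$\kappa_k(N,L)\le C\,\big(\log^{(j)}N\big)^{k-j}.$$

The proof is in Appendix D and has two ingredients. The first handles a linear range.

**Lemma 2 (Linear range).** Fix integers $k,q\ge1$. For large $N$,
$$\kappa_k\big(N,\;N+\lceil N/q\rceil\big)\le C(\log N)^{k-1}.$$

In a linear range, each of the $k-1$ gaps between relevant positions reveals its order of magnitude. The aim is to reveal essentially nothing more, which requires randomness at all $\log N$ scales.

If every scale reserves its own share of the range, it can perturb the gaps by a relative amount of only about $1/\log N$. We instead use Gaussian perturbations of relative size $1/\sqrt{\log N}$, which largely cancel one another. The perturbed process is no longer monotone, so we take its first-passage times as positions. The analysis then reduces to a covariance determinant.

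The second ingredient spends one exponential of range to remove one relevant token.

**Lemma 3 (Stepping up).** Fix integers $k,q\ge2$. Let $N'=(q+1)(\lceil\log N\rceil+1)$ and $L'=\lfloor q(\log L-1)\rfloor$. For large $N$, if $L'\ge N'$, then
$$\kappa_k(N,L)\le C\,\kappa_{k-1}(N',L').$$

Here the tokens are the leaves of a binary tree of randomly placed nested intervals. The positions of $k$ leaves reveal little beyond the interval lengths at their $k-1$ branching nodes. The logarithms of the interval lengths form an increasing sequence, which we draw from a smaller scheme.

### 3.3 Optimality of the range

**Theorem 2 (Lower bound).** Fix $1\le j<k$. For large $N$, every $L\ge N$, every scheme $X$ and every training law $Q$, there is a profile $f=\mathbf 1_B$ with
$$\mathrm{err}_N\ge c\qquad\text{and}\qquad \mathrm{err}_{\rm train}\le C\left(\frac{1+\Delta_j(N,L)}{\log^{(j)}N}\right)^{k-j}.$$
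Membership in $B$ depends only on differences between positions.

The proof, in Appendix C, reverses the recursion. We use one relevant token as an anchor and record the bit lengths of the distances from it to tokens $2,4,8,\dots$ places away. For a suitable anchor and direction, this shorter sequence increases a constant fraction of the time. After $j-1$ such steps, we exhibit many disjoint failure sets. Each is likely for some $I$, and one of them must be rare in training.

**Corollary 1.** Fix $k\ge2$ and let $L=L(N)\ge N$.

1. If $\Delta_j(N,L)=\Theta(1)$ for some $j\le k$, then $\kappa_k(N,L)=\Theta\big((\log^{(j)}N)^{k-j}\big)$.
2. The coefficient $\kappa_k(N,L)$ stays bounded as $N\to\infty$ if and only if
$$\liminf_{N\to\infty}\frac{\log^{(k-1)}L}{\log^{(k-1)}N}>1 .$$

*Proof.* Part 1 follows from Theorems 1 and 2, using $\kappa_k\ge1$ when $j=k$.

The condition in part 2 says that $\liminf\Delta_k>0$, so it is sufficient by Theorem 1. If it fails, then $\Delta_{k-1}=o(\log^{(k-1)}N)$ along a subsequence. Theorem 2 with $j=k-1$ then gives $\kappa_k\to\infty$ along that subsequence. ∎

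So a guarantee free of $N$ needs a range of $N^{1+\Omega(1)}$ for two relevant tokens and $2^{(\log N)^{1+\Omega(1)}}$ for three. In particular, no polynomial range suffices for three tokens.

### 3.4 Longer training inputs and distractors

The guarantees extend to any training length, even when the encoder does not know which training tokens are relevant.

**Corollary 2.** Fix $k\ge2$. Suppose that training inputs have length $n\in[k,N]$ and that their relevant indices are uniformly random. There are training and test schemes of range $nL$ with transfer coefficient at most $(2e)^k\kappa_k(N,L)$. In particular, for large $N$ and range $N^3$, every $k$-sparse model satisfies
$$\mathrm{err}_N\le C(\log\log N)^{k-2}\,\mathrm{err}_{\rm train}.$$

We next let the model read fillers. Assume that fillers are i.i.d. and independent of everything else, and include them in the expectations defining both errors.

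Call a model *$r$-stable* if, on every input, one can designate at most $r$ fillers so that deleting any of the other fillers leaves the output unchanged. The remaining tokens keep their positions. For instance, add to the transformer of Section 2.2 another $r$ hard-attention heads that score each token by an arbitrary function of its content and position, with ties broken by order. The result is $r$-stable.

**Theorem 3.** Fix $k,r\ge1$, let $N$ be large, and define transfer coefficients over $r$-stable models.

1. With range $N^2$ and training length $k+r$, a coefficient of $CN^r(\log\log N)^{k+r-2}$ is attainable.
2. With the 0–1 loss, at least two labels and training lengths at most $n\le N$, every scheme has coefficient at least $c(N/n)^r$. Uniform sampling has coefficient at least $c(N/n)^{r+k-1}$.

Both results are proved in Appendix E.

## 4 Conclusion

For sparse models, we determined the optimal transfer coefficient of order-preserving random positions at linear, polynomial and all higher levels of range. We also found the range at which it becomes independent of the test length. Uniform sampling is polynomially far from optimal, whereas multiscale sampling attains the optimum.

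Three questions remain. What is the exact order of $\kappa_k$ between consecutive rows of the table? How must the constants grow with $k$? Does multiscale sampling help transformers trained in practice?

## A Backgrounds and preliminaries

**Proof of Lemma 1.** The pair $(Q,X)$ has coefficient at most $\kappa$ exactly when $\Pr(X_I=x)\le\kappa Q(x)$ for all $I$ and $x$. Necessity follows by taking $f=\mathbf 1_{\{x\}}$, and sufficiency by linearity. Maximizing over $I$ and summing over $x$ gives $\kappa\ge K_k(X)$. Equality holds for $Q(x)=\max_I\Pr(X_I=x)/K_k(X)$. ∎

We also need a small-ball estimate in which the radius is random.

**Lemma 4.** Fix $k$. Let $D\in\mathbb R^m$, with $m\le k$, and at most $2k$ scalars $V_u$ be jointly centered Gaussian. Suppose that $\Sigma=\mathrm{Cov}(D)$ is invertible and $\mathrm{Var}(V_u)\le2$. Put $W=1+\max_u|V_u|$. Then, for all $z^*\in\mathbb R^m$ and $\lambda>0$,
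$$\Pr\big(\|D-z^*\|_\infty\le2W,\ W\ge\lambda\big)\le C\lambda^{-k}(\det\Sigma)^{-1/2}.$$

*Proof.* The indicator of the event is at most
$$\Big(\frac W\lambda\Big)^k\Big(\frac{3W}{1+\|D-z^*\|_\infty}\Big)^{k+1}.$$
Let $\varrho(z)^2=z^\top\Sigma^{-1}z$. Given $D=z$, each $V_u$ has variance at most 2 and mean at most $\sqrt2\,\varrho(z)$ in absolute value. Hence $\mathbb E[W^{2k+1}\mid D=z]\le C(1+\varrho(z))^{2k+1}$.

The density of $D$ is at most $e^{-\varrho(z)^2/2}(\det\Sigma)^{-1/2}$. Its product with the conditional moment is therefore at most $C(\det\Sigma)^{-1/2}$, uniformly in $z$. Finally, $(1+\|z-z^*\|_\infty)^{-k-1}$ has a bounded integral over $\mathbb R^m$, because $m\le k$. ∎

## B Limitation and discussion

Our results describe what a small training error guarantees. The upper bounds hold however the model was trained. The lower bounds exhibit a bad model, but do not claim that gradient descent finds it.

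The test error is worst-case over the indices, whereas the training error is an average. For training lengths bounded by a constant, this asymmetry affects only constants: apply Theorem 2 with $Q$ the uniform mixture over all training lengths and index sets.

We treat $k$ as fixed and do not cover labels that depend on exact distances. We also do not model the leakage of softmax attention onto many fillers, which is a separate cause of failure on long inputs.

## C Proof of the lower bound

The induction needs weakly increasing sequences. For a nondecreasing $X:[N]\to\{0,\dots,L\}$, call $i<N$ a *jump* if $X_{i+1}>X_i$, and let $\nu(X)$ be the number of jumps. A random such map is *$\theta$-spread* if $\mathbb E\nu(X)\ge\theta N$. Every scheme is $\frac12$-spread, so Theorem 2 follows from the next statement.

**Proposition 2.** Fix $1\le j<k$ and $\theta\in(0,1)$. Let $N$ be large, $L\ge N$, and $X:[N]\to\{0,\dots,L\}$ be $\theta$-spread. For every probability measure $Q$ on $\mathbb Z^k$, there are a $k$-set $I\subseteq[N]$ and a shift-invariant set $B\subseteq\mathbb Z^k$ with
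$$\Pr(X_I\in B)\ge c,\qquad Q(B)\le C\left(\frac{1+\Delta_j(N,L)}{\log^{(j)}N}\right)^{k-j}.$$

### C.1 The case $j=1$

Let $\alpha=8L/(\theta N)$. Call $i$ *low* if $X_{i+d}-X_i<\theta d/2$ for some $1\le d\le N-i$. Call it *high* if $X_{i+d}-X_i>\alpha d$ for some such $d$.

Scan from left to right, each time covering the first uncovered low index $i$ by its witnessing interval $[i,i+d)$. These intervals are disjoint, and each contains fewer than $\theta d/2$ jumps. So at most $\theta N/2$ jumps are low. The same procedure covers the high indices by intervals of total length at most $L/\alpha=\theta N/8$.

Thus at least $\nu(X)-5\theta N/8-\sqrt N$ indices $i\le N-\sqrt N$ are neither low nor high. Taking expectations, we find a fixed $i\le N-\sqrt N$ such that, with probability at least $\theta/4$,
$$\theta d/2\le X_{i+d}-X_i\le\alpha d\qquad\text{for all }1\le d\le\sqrt N. \tag{1}$$

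Let $R=\lfloor2\alpha/\theta\rfloor+1$ and $s=1+\lfloor\log\sqrt N/\log R\rfloor$, so that $s\ge c\log N/(1+\Delta_1)$. The intervals $U_b=[\theta R^b/2,\ \alpha R^b]$, for $0\le b<s$, are disjoint. For $0\le b_1<\dots<b_{k-1}<s$, set
$$I=(i,\ i+R^{b_1},\dots,\ i+R^{b_{k-1}}),\qquad B=\{x:\ x_{t+1}-x_1\in U_{b_t}\text{ for all }t<k\}.$$
By (1), each such pair satisfies $\Pr(X_I\in B)\ge\theta/4$.

If $s\ge k-1$, these are $\binom s{k-1}$ disjoint sets $B$, so one of them has $Q(B)\le((k-1)/s)^{k-1}$. If $s<k-1$, then $B=\mathbb Z^k$ satisfies the same bound. This proves the case $j=1$.

### C.2 Stepping down

Let $\psi(y)$ be the number of binary digits of the integer $y\ge0$, with $\psi(0)=0$. Note that $\psi(y')>\psi(y)$ whenever $y'\ge\max(1,2y)$. Put $N'=\lfloor\frac12\log N\rfloor$ and $L'=\lfloor\log L\rfloor+1$.

An *anchor* is an index $i$ with $\sqrt N<i\le N-\sqrt N$. For an anchor $i$ and a sign $\sigma\in\{\pm1\}$, define
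$$Z^{i,\sigma}_\ell=\psi\big(|X_{i+\sigma2^\ell}-X_i|\big),\qquad\ell\in[N'].$$
This is a nondecreasing map $[N']\to\{0,\dots,L'\}$.

**Lemma 5.** If $X$ is $\theta$-spread and $N$ is large, then $Z^{i,\sigma}$ is $(\theta/40)$-spread for some fixed $(i,\sigma)$.

*Proof.* Fix a realization of $X$ and a level $\ell\le N'-5$. Put $d=2^\ell$ and $D=32d\le\sqrt N$. Cut $[1,N]$ into consecutive windows $[b,b+D]$, leaving a remainder shorter than $D$. At least $(\nu(X)-\sqrt N)/D$ windows have $T:=X_{b+D}-X_b>0$.

In such a window,
$$\sum_{i=b+d}^{b+D-d}(X_{i+d}-X_{i-d})\le2dT .$$
At most $8d$ of the $30d+1$ terms exceed $T/4$, so at least $D/2$ of them do not.

Suppose that the index $i$ of one of these latter terms is an anchor. Since $[i-D,i+D]$ contains the window, some sign $\sigma$ has $|X_{i+\sigma D}-X_i|\ge T/2$. This integer is positive and at least $2|X_{i+\sigma d}-X_i|$. Hence $Z^{i,\sigma}_{\ell+5}>Z^{i,\sigma}_\ell$.

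After discarding the non-anchors, at least $\nu(X)/2-3\sqrt N$ pairs $(i,\sigma)$ have this property. We now sum over $\ell$. Each jump of $Z^{i,\sigma}$ is counted at most five times, so
$$\sum_{i,\sigma}\nu(Z^{i,\sigma})\ge\frac{N'-5}5\Big(\frac{\nu(X)}2-3\sqrt N\Big).$$
Take expectations and average over the at most $2N$ pairs. Some pair has $\mathbb E\nu(Z^{i,\sigma})\ge(\theta/20-o(1))N'\ge\theta N'/40$. ∎

### C.3 The induction

Let $j\ge2$, and let $Z=Z^{i,\sigma}$ be given by Lemma 5. Define the shift-invariant map $\Psi:\mathbb Z^k\to\mathbb Z^{k-1}$ by
$$\Psi(x)_t=\begin{cases}\psi(|x_{t+1}-x_1|)&\text{if }\sigma=1,\\ \psi(|x_k-x_{k-t}|)&\text{if }\sigma=-1.\end{cases}$$
For a $(k-1)$-set $J\subseteq[N']$, the set $I=\{i\}\cup\{i+\sigma2^\ell:\ell\in J\}$ satisfies $\Psi(X_I)=Z_J$.

Apply the case $(j-1,k-1)$ to $Z$ and to the image of $Q$ under $\Psi$. This gives sets $J$ and $B'$. We take the corresponding $I$ and put $B=\Psi^{-1}(B')$.

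For large $N$, we have $\log L'\le\log^{(2)}L+1$ and $\log N'\ge\log^{(2)}N-2$. Consequently
$$\Delta_{j-1}(N',L')\le\Delta_j(N,L)+3,\qquad\log^{(j-1)}N'\ge\tfrac12\log^{(j)}N .$$
The exponent $(k-1)-(j-1)$ equals $k-j$, so Proposition 2 follows. ∎

## D Proof details in Section 3.2

### D.1 The linear-range scheme

Let $M=\lceil N/q\rceil$ and $h=\lceil\log M\rceil+1$. A *cell* of level $\ell\in\{0,\dots,h-1\}$ is a set $\{u2^\ell+1,\dots,(u+1)2^\ell\}$ that meets $[M]$. Take independent standard Gaussians $\zeta$, $\zeta'$, and $\zeta_e$ for every cell $e$. For $s\in[M]$, define
$$\phi_s=\zeta+\frac1{\sqrt h}\sum_{e\ni s}\zeta_e,\qquad F(s)=M\zeta'+\sum_{u=1}^s\phi_u,$$
and let $F(0)=M\zeta'$. Each $\phi_s$ has variance 2, and $\sum_s\phi_s$ has variance at least $M^2$.

Let $G$ be the event that $F(0)\le0$ and $F(M)\ge M$. It occurs whenever $-1\le\zeta'\le0$ and $\sum_s\phi_s\ge2M$, so $\Pr(G)\ge1/200$. Conditionally on $G$, set
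$$X_i=i+\min\{s\in[M]:F(s)\ge i/q\}.$$
The minimum exists because $i/q\le M$, and it is nondecreasing in $i$. So $X$ is a scheme of range $N+M$.

The following estimate is where the many scales are used.

**Lemma 6.** Let $S_1,\dots,S_m\subseteq[M]$, with $m\le k$, be disjoint intervals of sizes $1\le\gamma_1\le\dots\le\gamma_m$. Let $A_t$ be the average of $\phi$ over $S_t$. Then
$$\det\mathrm{Cov}(A_1,\dots,A_m)\ge c\prod_{t=1}^{m-1}\frac{1+\log(\gamma_{t+1}/\gamma_t)}h .$$

*Proof.* Write $A_t=\zeta+h^{-1/2}\sum_ea_t(e)\zeta_e$, where $a_t(e)=|e\cap S_t|/\gamma_t$. The determinant equals $\prod_t\mathrm{Var}(A_t\mid A_{t+1},\dots,A_m)$, and the last factor is at least 1.

For $t<m$, the factor is at least $\|v\|_2^2/h$ for some vector $v=\sum_{u\ge t}\beta_ua_u$ with $\beta_t=1$. We bound $\|v\|_2$ in two steps.

First, each $S_u$ contains a cell of size at least $\gamma_u/4$, and this cell misses the other intervals. Evaluating $v$ there gives $|\beta_u|\le4\|v\|_2$. In particular, $\|v\|_2\ge1/4$.

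Second, consider the levels $\ell$ with $\gamma_t\le2^\ell\le\gamma_{t+1}$. Their number $b$ is at least $\log(\gamma_{t+1}/\gamma_t)-1$. At each of them $S_t$ meets at most two cells, so we can choose a cell $e_\ell$ with $a_t(e_\ell)\ge1/2$. For $u>t$ we have $a_u(e_\ell)\le2^\ell/\gamma_{t+1}$, so the restriction of $a_u$ to the chosen cells has norm at most 2. The triangle inequality on these cells gives
$$\frac{\sqrt b}2\le\|v\|_2+2\sum_{u>t}|\beta_u|\le(1+8k)\|v\|_2 .$$
The two steps together yield $\|v\|_2^2\ge c(1+\log(\gamma_{t+1}/\gamma_t))$. ∎

### D.2 Proof of Lemma 2

For $g\in[1,\infty)^{k-1}$ with sorted entries $g_{(1)}\le\dots\le g_{(k-1)}$, define
$$\Lambda(g)=\prod_{t=1}^{k-2}\left(\frac h{1+\log(g_{(t+1)}/g_{(t)})}\right)^{1/2},$$
where empty products equal 1. We claim that, for all $I$ and all increasing $x$ with gaps $g_t=x_{t+1}-x_t$,
$$\Pr(X_I=x)\le\frac{C\,\Lambda(g)}{M\prod_tg_t}. \tag{2}$$

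**Reduction to a Gaussian event.** Put $s_t=x_t-i_t$. The probability is zero unless $1\le s_1\le\dots\le s_k\le M$. Otherwise it is at most $200\Pr(E)$, where $E$ is the following event for the unconditioned process:
$$E=\{F(s_t-1)<i_t/q\le F(s_t)\text{ for all }t\in[k]\}.$$
Let $d_t=i_{t+1}-i_t$, $\gamma_t=s_{t+1}-s_t$ and $\bar\gamma_t=\max(\gamma_t,1)$. Then $g_t=d_t+\gamma_t\ge\bar\gamma_t$. Let $\rho=\max_tg_t/\bar\gamma_t\ge1$, with $\rho=1$ if $k=1$.

Let $D$ be the vector consisting of $F(s_1)$ and the increments $D_t=F(s_{t+1})-F(s_t)$ for which $\gamma_t\ge1$. Let $z^*$ have the corresponding entries $i_1/q$ and $d_t/q$. Finally, let $W$ be one plus the largest of all the $|\phi_{s_t}|$ and all the $|D_t|/\gamma_t$ with $\gamma_t\ge1$. Each $\phi_{s_t}$ and each $D_t/\gamma_t$ has variance at most 2.

On $E$ we have $|F(s_t)-i_t/q|\le W$ for every $t$. It follows that $\|D-z^*\|_\infty\le2W$ and that $d_t/q\le W(\gamma_t+2)$ for all $t<k$. The second inequality gives $g_t\le4qW\bar\gamma_t$, so $W\ge\rho/(4q)$.

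**The determinant.** The variable $\zeta'$ enters only the coordinate $F(s_1)$ of $D$. That coordinate therefore has conditional variance at least $M^2$ given the others. Applying Lemma 6 to the remaining coordinates gives
$$(\det\mathrm{Cov}\,D)^{-1/2}\le\frac{C\,\Lambda(\bar\gamma)}{M\prod_t\bar\gamma_t}.$$
Indices with $\gamma_t=0$ only add factors to $\Lambda(\bar\gamma)$, and every such factor is at least 1 because $h\ge1+\log M$. Lemma 4 now yields
$$\Pr(E)\le C\rho^{-k}\frac{\Lambda(\bar\gamma)}{M\prod_t\bar\gamma_t}.$$

**Removing the dependence on $I$.** We have $\bar\gamma_t\le g_t\le\rho\bar\gamma_t$, and the sorted entries satisfy the same inequalities. Therefore
$$\prod_t\bar\gamma_t^{-1}\le\rho^{k-1}\prod_tg_t^{-1},\qquad\Lambda(\bar\gamma)\le(1+\log\rho)^{k/2}\Lambda(g).$$
Since $\rho^{-1}(1+\log\rho)^{k/2}$ is bounded, (2) follows.

**Summation.** There are at most $(q+1)M$ choices of $x_1$, which finishes the case $k=1$. For $k\ge2$, group the gaps by $\lfloor\log g_t\rfloor\in\{0,\dots,H\}$, where $H=\lfloor\log2N\rfloor$. Within each group, $\sum1/g_t\le1$.

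If two consecutive sorted gaps have group numbers that differ by $b$, then $1+\log(g_{(t+1)}/g_{(t)})\ge\max(1,b)$. Summing over the ordering of the gaps, the smallest group number and the $k-2$ differences, we obtain
$$K_k(X)\le C\,(H+1)\left(\sum_{b=0}^H\sqrt{\frac h{\max(1,b)}}\right)^{k-2}\le C(\log N)^{k-1}. \qquad∎$$

### D.3 Proof of Lemma 3

**Construction.** Let $Y:[N']\to[L']$ be an optimal scheme for $k-1$ tokens. In this proof, put $h=\lceil\log N\rceil$ and
$$w^*=2^{L'/q}\le L/2,\qquad w_\ell=2^{Y_{(q+1)(\ell+1)}/q}\quad(0\le\ell\le h).$$
Then $w_0\ge1$, $w_h\le w^*$ and $w_\ell\ge2^{1+1/q}w_{\ell-1}$.

Take a complete binary tree of height $h$, and give each node of height $\ell$ a real interval of length $w_\ell$. The left endpoint of the root's interval is uniform on $(0,w^*]$. The interval of a left (right) child is placed uniformly inside the left (right) half of its parent's interval. Given $Y$, all these offsets are independent. For a parent of height $\ell$, the child's offset is uniform on an interval of length
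$$\frac{w_\ell}2-w_{\ell-1}\ge(1-2^{-1/q})\frac{w_\ell}2\ge\frac{w_\ell}{4q}.$$

Let $\xi_i$ be the left endpoint of the $i$-th leaf, and set $X_i=\lceil\xi_i\rceil$ for $i\in[N]$. Consecutive endpoints differ by at least 1, and all lie in $(0,2w^*]$. So $X$ is a scheme of range $L$.

**Conditional density.** Fix $I$ and condition on $Y$. The root's offset shows that $\xi_{i_1}$ has density at most $1/w^*$.

Let $\ell_t$ be the height of the lowest common ancestor of $i_t$ and $i_{t+1}$. The offset of this ancestor's right child translates $\xi_{i_{t+1}}$ and does not affect $\xi_{i_1},\dots,\xi_{i_t}$. Given those endpoints, $\xi_{i_{t+1}}$ therefore has density at most $4q/w_{\ell_t}$. Moreover, $0<\xi_{i_{t+1}}-\xi_{i_t}\le w_{\ell_t}$. So the conditional density of $\xi_I$ at $z$ is at most
$$\frac{\mathbf 1\{0<z_1\le2w^*\}}{w^*}\prod_{t=1}^{k-1}\frac{4q}{w_{\ell_t}}\,\mathbf 1\{0<z_{t+1}-z_t\le w_{\ell_t}\}. \tag{3}$$
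This function has integral $2(4q)^{k-1}$. It depends on $I$ and $Y$ only through $(w_{\ell_1},\dots,w_{\ell_{k-1}})$.

**Summation.** Choose a $(k-1)$-set $J\subseteq[N']$ that contains every index $(q+1)(\ell_t+1)$. Let $\pi:[k-1]\to[k-1]$ record the rank of each of these indices in $J$. Then (3) is determined by $\pi$ and $y=Y_J$.

Let $\mu_{\pi,y}$ be the image of the measure (3) under rounding up. For all $I$ and $x$,
$$\Pr(X_I=x)\le\sum_\pi\sum_y\Big(\max_J\Pr(Y_J=y)\Big)\mu_{\pi,y}(x).$$
The right side does not depend on $I$. Summing over $x$ gives
$$K_k(X)\le2\,\big(4q(k-1)\big)^{k-1}K_{k-1}(Y). \qquad∎$$

### D.4 Proof of Theorem 1

We induct on $j$, simultaneously for all $k\ge j$ and $a>0$. If $j=1$, then $L\ge2^aN$. Lemma 2 applies with any $q\ge2/(2^a-1)$, since $N+\lceil N/q\rceil\le L$ for large $N$.

Let $j\ge2$. Choose $q\ge2$ with $\log(1+1/q)\le a/4$, and take $N',L'$ as in Lemma 3. There are two cases.

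- If $j=2$, then $\Delta_1(N',L')\ge\Delta_2(N,L)-\log(1+1/q)-o(1)$.
- If $j\ge3$, then $L'\ge\log L$ and $\log^{(j-1)}N'=\log^{(j)}N+o(1)$. Hence $\Delta_{j-1}(N',L')\ge\Delta_j(N,L)-o(1)$.

In both cases, $\Delta_{j-1}(N',L')\ge a/2$ for large $N$, and in particular $L'\ge N'$. Lemma 3 and the induction hypothesis give
$$\kappa_k(N,L)\le C\kappa_{k-1}(N',L')\le C\big(\log^{(j-1)}N'\big)^{k-j}\le C\big(\log^{(j)}N\big)^{k-j}. \qquad∎$$

## E Proof details in Section 3.4

### E.1 Proof of Corollary 2

Let $(Q,X)$ attain $\kappa=\kappa_k(N,L)$, and divide $[nL]$ into $L$ consecutive blocks of size $n$. At test time, give token $i$ an independent uniform position in block $X_i$.

For training, divide $[n]$ into $k$ consecutive groups, each of size at least $n/(2k)$. Draw $x\sim Q$, and give group $t$ a sorted uniform subset of block $x_t$.

Let $Q'$ be the law obtained by drawing $x\sim Q$ and then one uniform position in each block $x_t$. For every $I$, the law of the relevant test positions is at most $\kappa Q'$.

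In training, the relevant indices fall one in each group with probability at least $k!/(2k)^k\ge(2e)^{-k}$. On that event, their positions have law $Q'$. The coefficient is therefore at most $(2e)^k\kappa$. For the last claim, take $L=N^2$ and apply Theorem 1 with $j=2$. ∎

### E.2 Proof of Theorem 3

**Upper bound.** Let $(Q,X)$ attain $\kappa=\kappa_{k+r}(N,N^2)$. Train at length $k+r$, with positions drawn from $Q$ and with the relevant tokens placed independently and uniformly.

Fix test indices $I$. By stability, the loss on a test input equals the loss on its subsequence indexed by some $S\supseteq I$ with $|S|=k+r$. It is thus at most the sum of the losses over all such $S$, of which there are at most $N^r$.

For a fixed $S$, the tokens of the subsequence are distributed as a training input with one particular placement of the relevant tokens. That placement has probability $1/\binom{k+r}k$ in training, and the law of $X_S$ is at most $\kappa Q$. Hence
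$$\mathrm{err}_N\le N^r\binom{k+r}k\,\kappa\cdot\mathrm{err}_{\rm train}.$$
Theorem 1 gives $\kappa\le C(\log\log N)^{k+r-2}$.

**Lower bounds.** Independently give each position in $[L]$ the color $t$ with probability $1/N$, for each $t\in[r]$, and no color otherwise. Consider the model that errs exactly when all $r$ colors occur among the positions of the input. It is $r$-stable, and it is realized by letting extra head $t$ search for color $t$.

Over the random coloring, a fixed set of at most $n$ positions contains all colors with probability at most $(n/N)^r$. A fixed set of $N$ positions does so with probability at least $c$. If the transfer coefficient is $\kappa$, then $\mathrm{err}_N\le\kappa\cdot\mathrm{err}_{\rm train}$ for every coloring. Averaging over colorings gives $\kappa\ge c(N/n)^r$.

For uniform sampling, let the model err only if, in addition, the relevant positions lie in the set $B_0$ from Proposition 1. The coloring is independent of the positions, so the two ratios multiply. This gives $\kappa\ge c(N/n)^{r+k-1}$. ∎
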